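\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\NN}{\mathbf{NN}}
\newcommand{\eps}{\varepsilon}

\title{Time-Independent Error Bounds for Physics-Informed Neural Networks on Undamped Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a physics-informed neural network on a linear differential equation can be bounded by its largest residual $\eps$. For undamped systems such as the harmonic oscillator, the known bounds grow with time, and any bound valid for arbitrary functions must do so. This paper asks whether a network of a given architecture can actually produce that growth. We show that it cannot. For non-oscillatory forcing and the standard non-periodic activations, the error is at most $K\eps$ at all times and for all weights. We then determine how $K$ depends on the width $N$ and depth $L$. For ReLU networks on first-order systems, its exact order is $N^{L/2}$. For shallow $\mathrm{ReLU}^k$ networks on equations of order $n$, its exact order is $N^{(k-n+1)/(k-n+2)}$. For tanh networks it is $N^L$, up to logarithms of $N$, the weights and $1/\eps$. The matching lower bounds come from explicit networks and hold for every undamped system considered.
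\end{abstract}

\section{Introduction}

Many dynamical systems in mechanics and wave propagation oscillate without losing energy. When a physics-informed neural network (PINN) is used to solve one, the residual of the network acts on the error as an external force. If that force resonates with the system, a small residual accumulates into a large error.

Liu, Huang and Protopapas \cite{liu2022} bound the error of a network on a linear ODE by its largest residual $\eps$. Their bound is $O(\eps)$ for strictly stable equations and $O(\eps t^m)$ when $m$ characteristic roots lie on the imaginary axis. It makes no reference to the architecture, so it has to cover every possible residual, including a resonant one. The residual of a finite network, however, is far from arbitrary. We therefore ask: \emph{for how long can a network of a given architecture stay in resonance, and how large can its error become relative to its residual?}

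Our answer has three parts. First, for any fixed architecture with a standard non-periodic activation, the error grows no faster than the response of the system to a constant force. For an undamped oscillator, it is bounded. Second, we estimate the bound in terms of width and depth. A ReLU network with $S$ linear pieces accumulates an error of only $O(\eps\sqrt S)$, although its residual can change sign about $S$ times. Third, we construct networks that attain these estimates. Table \ref{tab:summary} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Approximate solution & Worst ratio of error to $\eps$ & Reference\\
\midrule
Any function, or a sine network & grows like $t$ & Section \ref{sec:examples}\\
Any fixed definable architecture & bounded & Proposition \ref{prop:tame}\\
ReLU, depth $L$, first-order system & $\Theta(N^{L/2})$ & Propositions \ref{prop:spline}, \ref{prop:lower}\\
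$\mathrm{ReLU}^k$, depth $1$, order $n\le k$ & $\Theta\big(N^{(k-n+1)/(k-n+2)}\big)$ & Propositions \ref{prop:spline}, \ref{prop:lower}\\
$\tanh$, depth $L$ & $N^L$ up to logarithms & Propositions \ref{prop:tanh}, \ref{prop:lower}\\
\bottomrule
\end{tabular}
\caption{Undamped systems with non-oscillatory forcing. The last four rows hold uniformly in time. Only the last row involves the size of the weights, and only through its logarithm.}
\label{tab:summary}
\end{table}

Section \ref{sec:background} fixes the setting and Section \ref{sec:previous} reviews related results. The upper bounds are proved in Section \ref{sec:bounds} and the lower bounds in Section \ref{sec:examples}. Sections \ref{sec:conclusion} and \ref{sec:future} discuss their scope and the remaining questions. The appendices prove three approximation lemmas.

\section{Background}\label{sec:background}

A PINN is trained to make the residual of a differential equation small \cite{lagaris,raissi}. We consider
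\begin{equation}\label{eq:ode}
\cL\bu:=\bu^{(n)}+A_{n-1}\bu^{(n-1)}+\dots+A_0\bu=\bff,\qquad t\in I=[0,T],
\end{equation}
with real $d\times d$ matrices $A_j$. Complex equations are included by separating real and imaginary parts. A network of depth $L$ and width $N$ is given by
\[
\mathbf x^0=t,\qquad \mathbf x^\ell=\sigma(W_\ell\mathbf x^{\ell-1}+\mathbf b_\ell)\in\mathbb R^N\quad(1\le\ell\le L),\qquad \NN=W_{L+1}\mathbf x^L+\mathbf b_{L+1}.
\]
The \emph{network solution} is $\bu=\mathbf P+\chi\,\NN$, where the polynomial $\mathbf P$ of degree less than $n$ is chosen to meet the initial conditions. The factor $\chi$ is either $1-e^{-t^n}$, as in the experiments of \cite{liu2022}, or $1$.

For the activation $\mathrm{ReLU}^k(x)=\max(x,0)^k$ we always take $\chi=1$ and $k\ge n$, so that $\bu$ is piecewise polynomial. A network of depth $1$ then has at most $N+1$ pieces. A ReLU network ($k=1$) of depth $L$ has at most $(N+1)^L$ pieces, because each neuron cuts each existing piece at most once.

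We call $\cL$ \emph{admissible} if its coefficients are constant, $A_0$ is invertible, and all solutions of $\cL\mathbf v=\mathbf 0$ are bounded on $[0,\infty)$. We call it \emph{undamped} if, in addition, it has a purely imaginary characteristic root. Examples are $u''+u$ and $\bu'+A\bu$ with $A$ skew-symmetric and invertible.

Some condition on the forcing is needed, since $\bff$ can resonate by itself. Indeed, the zero network has residual at most $\eps$ for $u''+u=\eps\cos t$, while its error is unbounded. We call $\bff$ \emph{non-oscillatory} if each component is a finite sum
\begin{equation}\label{eq:forcing}
\sum_\nu\rho_\nu(t)e^{\alpha_\nu t}+\sum_\nu c_\nu\ln(t+\beta_\nu),
\end{equation}
where $\alpha_\nu,c_\nu\in\mathbb R$, $\beta_\nu>0$, and the $\rho_\nu$ are real rational functions without poles on $[0,\infty)$. This covers $\bff=\mathbf 0$ and three of the four forcings applied to the harmonic oscillator in \cite{liu2022}.

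\section{Previous Work}\label{sec:previous}

For $u''+u=f$, the bound of \cite{liu2022} and of its sequel \cite{liu2023} is $\eps t^2/2$. Hillebrecht and Unger \cite{hillebrecht} give related a posteriori bounds. The one-sided Lipschitz bound of Huseynov, Ahmadova and Bashirov \cite{huseynov} gives $\eps t$ for skew-symmetric systems.

These bounds hold for all sufficiently smooth functions, and in that generality the problem is known as Hyers--Ulam stability. Miura, Miyajima and Takahasi \cite{miura} proved that a scalar equation with constant coefficients is stable in this sense exactly when it has no root on the imaginary axis. The best constants in the stable case were found in \cite{baias,boutarfass}. For undamped systems the best constant is thus infinite. We have found no earlier study of what it becomes within a fixed architecture.

Several of our tools are borrowed. Integrating by parts and then bounding a total variation is the method of \cite{leveque,spijker} for the Kreiss matrix theorem. O-minimality has been applied to networks in \cite{macintyre} and to oscillatory integrals in \cite{basu}. Sawtooth networks and the replacement of networks by rational functions appear in the work of Telgarsky \cite{telgarsky16,telgarsky17}. Deducing bounded variation from fast rational approximation goes back to Dolzhenko \cite{dolzhenko}. The main new steps are the argument of Section \ref{sec:spline}, which gains a power of the number of pieces over any bound by total variation, and the constructions that attain the exponents at each exact depth.

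\section{Error Bound Proof and Methodology}\label{sec:bounds}

We write $R\bu=\cL\bu-\bff$ for the residual and $\bu^*$ for the exact solution with the same initial conditions as $\bu$. Norms are Euclidean. We assume that $\bu^{(n-1)}$ is absolutely continuous and differentiable outside a finite set, and that $\|R\bu\|\le\eps$ on $I$ outside that set, with $\eps>0$. Constants $C$ may change from line to line. They never depend on $T$, $N$, $\eps$, the weights or the initial conditions.

Let $G(t,\tau)$ be the Green's function of the initial value problem, so that $\bu(t)-\bu^*(t)=\int_0^tG(t,\tau)R\bu(\tau)\,\mathrm d\tau$. The largest response at time $t$ to a unit constant force, switched on at an earlier time, is
\[
\gamma(t):=\max_{0\le s\le t}\Big\|\int_s^tG(t,\tau)\,\mathrm d\tau\Big\|.
\]
For any $\mathbf g$ of bounded variation, integration by parts gives
\begin{equation}\label{eq:parts}
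\Big\|\int_0^tG(t,\tau)\mathbf g(\tau)\,\mathrm d\tau\Big\|\le\gamma(t)\Big(\sup_{[0,t]}\|\mathbf g\|+\Var_{[0,t]}\mathbf g\Big).
\end{equation}

A capital letter denotes a state vector, such as $U=(\bu,\bu',\dots,\bu^{(n-1)})$. It satisfies $U'+\cA U=B\,\cL\bu$, where $\cA$ is the companion matrix and $B$ inserts a vector into the last block. If $\cL$ is admissible, then $\cA$ is invertible and $e^{-t\cA}$ is bounded for $t\ge0$. Hence $\int_0^se^{-\tau\cA}\mathrm d\tau=\cA^{-1}(\mathrm{Id}-e^{-s\cA})$ is bounded. It follows that $\gamma$ is bounded, both for $\cL$ and for the companion system.

\subsection{Any Fixed Architecture}\label{sec:tame}

\emph{Definable} means definable in a fixed o-minimal expansion of the real exponential field \cite{vandendries}. By Wilkie's theorem \cite{wilkie}, one such structure contains tanh, sigmoid, arctan, softplus, swish, GELU, $\mathrm{ReLU}^k$ and all functions \eqref{eq:forcing}. The sine function is not definable. In this subsection the coefficients may depend on time.

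\begin{proposition}\label{prop:tame}
Fix an architecture with a definable activation. Let $A_j(t)$ and $\bff(t)$ be continuous in $t$ and definable jointly in $t$ and finitely many parameters. Then there is a constant $V$, independent of those parameters, of the weights, of the initial conditions and of $T$, such that
\[
\|\bu(t)-\bu^*(t)\|\le V\eps\,\gamma(t)\qquad\forall t\in I.
\]
In particular, the error is $O(\eps)$ uniformly in time if $\cL$ is admissible.
\end{proposition}

\begin{proof}
Sums, products, compositions and derivatives of definable functions are definable. Each component of $R\bu$ is therefore a definable family of functions on $[0,\infty)$, indexed by the weights, biases, initial conditions and parameters.

We use the monotonicity theorem with uniform finiteness \cite[Ch.~3]{vandendries}. It states that for such a family there is an integer $V_0$ with the following property: after finitely many points are removed, the domain of each member consists of at most $V_0$ intervals, on each of which the member is continuous and monotone.

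Redefine $R\bu$ at the removed points by a one-sided limit. Within $I$, each interval and each jump contributes at most $2\eps$ to the variation of a component. Thus $\Var_IR\bu\le4dV_0\eps$, and Eq.~\eqref{eq:parts} gives the claim with $V=1+4dV_0$.
\end{proof}

For a fixed architecture and definable forcing, three bounds of \cite{liu2022} change as follows.
\begin{enumerate}
\item[a)] For $u'+(\lambda+i\omega)u=f$ with $\lambda\ge0$, we have $\gamma\le2/|\lambda+i\omega|$. The error is at most $2V\eps/|\lambda+i\omega|$, with $V$ independent of $\lambda$ and $\omega$. Unlike $\eps/\lambda$, this stays finite as the damping vanishes, provided $\omega\ne0$.
\item[b)] Let the characteristic polynomial $p_c$ of a scalar equation have all its roots in the closed left half-plane. Let $m_0$ be the multiplicity of $0$, and $m_1$ the largest multiplicity of any other imaginary root. The step response has Laplace transform $1/(s\,p_c(s))$, so the error is $O(\eps t^\mu)$ with $\mu=\max(m_0,m_1-1)$. The zero network with constant forcing shows that $\mu$ is optimal.
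\item[c)] Consider $u'+c(t)u=f$ with $c$ definable, $\operatorname{Re}c\ge0$ and $|c|\ge c_0>0$. Here $|G|\le1$ and $G=c(\tau)^{-1}\partial_\tau G$, so $\gamma\le2/c_0+\Var_{[0,\infty)}(1/c)<\infty$. The bound $O(\eps t)$ becomes $O(\eps)$.
\end{enumerate}

\subsection{ReLU Networks on Skew-Symmetric Systems}

For a network with $S$ linear pieces, the variation of the residual can be of order $S\eps$. The error is much smaller. We first show this in a case where the constant is explicit and independent of the dimension. As in \cite{liu2022}, we use the largest residual on each subinterval.

\begin{proposition}\label{prop:relu}
Let $\cL\bu=\bu'+A\bu$ with $A$ skew-symmetric and invertible, and let $\bff$ be affine in $t$. Let $\bu$ be continuous and affine on each interval of a partition $I_1,\dots,I_S$ of $I$, with $\|R\bu\|\le\eps_j$ inside $I_j$. Then
\[
\|A(\bu-\bu^*)\|\le6\sqrt{\eps_1^2+\dots+\eps_S^2}\qquad\text{on } I.
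\]
\end{proposition}

\begin{proof}
Subtracting the affine particular solution, we may assume $\bff=\mathbf 0$. Diagonalize $A$ by a unitary matrix and consider one coordinate, $u'+i\omega u=r$. Put
\[
v=i\omega u,\qquad v^*=i\omega u^*,\qquad \rho_j=\sup_{I_j}|r|,\qquad \rho^2=\sum_j\rho_j^2.
\]
We claim that $|v-v^*|\le4\rho$. This is trivial if $\rho=0$.

On a piece with slope $b$ we have $r=b+v$ and $v'=i\omega b$. Therefore
\begin{equation}\label{eq:conserved}
\frac{\mathrm d}{\mathrm dt}\big(|r|^2-|v|^2\big)=2\operatorname{Re}(\bar b\,i\omega b)=0.
\end{equation}
So $|v|^2$ changes by at most $\rho_j^2$ on $I_j$, and it stays within $\rho^2$ of $|v(0)|^2$ on $I$. Also $|v^*|\equiv|v(0)|$.

If $|v(0)|\le15\rho/8$, then $|v|\le17\rho/8$ and the claim follows. Otherwise $|v|\ge3\rho/2$ throughout, so every slope satisfies $|b|\ge\rho/2$. Since $r'=i\omega b$ and $|r|\le\rho_j$ on $I_j$, we obtain $|\omega||I_j|\le4\rho_j/\rho$. Consequently,
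\[
|v-v^*|\le|\omega|\sum_j|I_j|\rho_j\le4\rho .
\]

Finally, $|r|$ is convex on each piece, so $\rho_j$ is its limit at one of the two endpoints. The sum of $\rho_j^2$ over all coordinates is thus at most $2\eps_j^2$. Hence $\|A(\bu-\bu^*)\|^2\le32\sum_j\eps_j^2$.
\end{proof}

Eq.~\eqref{eq:conserved} also shows how the square root is attained. Start each piece with $r=0$, as in Euler's method, and end it when $|r|=\eps$. Each piece then adds exactly $\eps^2$ to $|v|^2$, as in the spiral of Theodorus.

\subsection{Piecewise Polynomial Networks on Higher-Order Systems}\label{sec:spline}

The identity \eqref{eq:conserved} is special to linear pieces and affine forcing, but the gain of a power is general.

\begin{proposition}\label{prop:spline}
Let $\cL$ be admissible, $k\ge n$ and $q=k-n+1$. Let $\bff\in C^{k+1}(I)$, and suppose $I$ can be cut into $\kappa$ intervals on each of which every component of $\bff^{(k+1)}$ is monotone. If $\bu\in C^{n-1}(I)$ consists of $S$ polynomial pieces of degree at most $k$, then
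\[
\|\bu-\bu^*\|\le C\kappa\,\eps\,S^{q/(q+1)}\qquad\text{on } I,
\]
where $C$ depends only on $\cL$ and $k$.
\end{proposition}

For non-oscillatory forcing, $\kappa$ is bounded independently of $T$, because $\bff^{(k+1)}$ is definable. The error is then $O(\eps N^{L/2})$ for ReLU networks and $O(\eps N^{q/(q+1)})$ for shallow $\mathrm{ReLU}^k$ networks.

The idea is that a time window containing few knots cannot carry a large free oscillation. Whatever the residual builds up between two such windows must therefore have been removed again by the second one. The following lemma makes the first statement precise. Write $\mathbf g=\bff^{(k+1)}$. For $c\in I$, let $\mathbf y_c$ be the solution of $\cL\mathbf y_c=\bff$ with $Y_c(c)=U(c)$.

\begin{lemma}\label{lem:window}
There is $\Delta\in(0,1]$, depending only on $\cL$ and $k$, with the following property. Let $J\subseteq I$ be a closed interval of length $\Delta$ with midpoint $c$. If $\bu$ has at most $s$ pieces on $J$ and every component of $\mathbf g$ is monotone on $J$, then
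\[
\|Y_c^{(k+1)}(c)\|+\|\mathbf g(c)\|\le C\eps s^q .
\]
\end{lemma}

\begin{proof}
Put $\eta=\eps s^q$ and $\mathbf z=\mathbf y_c^{(k+1)}$. Then $\mathbf z\in C^n$ and $\cL\mathbf z=\mathbf g$. Until $\Delta$ is chosen, all constants are independent of $\Delta\le1$. Since $\cL(\bu-\mathbf y_c)=R\bu$, we have $\|U-Y_c\|\le C\eps$ on $J$. The equation then gives $\|\bu^{(n)}-\mathbf y_c^{(n)}\|\le C\eps$ away from the knots.

We first claim that, for each component $z_i$ and each $0\le j\le n$, every subinterval of $J$ of length $\delta$ contains a point $\xi$ with
\begin{equation}\label{eq:somepoint}
|z_i^{(j)}(\xi)|\le C\eta\,\delta^{-q-j}.
\end{equation}
The subinterval contains a knot-free open interval of length $\delta/s$, on which $\bu^{(n)}$ is a polynomial of degree less than $q$. There, the $q$-th difference of $\mathbf y_c^{(n)}$ with step $\delta/(2qs)$ has norm at most $C\eps$. As $n+q=k+1$, the mean value theorem for differences gives Eq.~\eqref{eq:somepoint} for $j=0$.

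For $j\ge1$, cut the subinterval into $2j+1$ equal parts and apply the case $j=0$ to every other part. This yields $j+1$ points, at least $\delta/(2j+1)$ apart, at which $|z_i|\le C\eta\delta^{-q}$. The divided difference of $z_i$ at these points equals $z_i^{(j)}(\xi)/j!$ for some $\xi$, which proves the claim.

Next we pass from some points to all points. Let $\rho(t)=\dist(t,\partial J)$ and
\[
\Phi=\max_{0\le j\le n}\ \max_{t\in J}\ \rho(t)^{q+j}\|\mathbf z^{(j)}(t)\|<\infty .
\]
Fix an interior point $t$, and write $\rho=\rho(t)$ and $J_t=[t-\rho/2,\,t+\rho/2]$. Since $\rho\le\Delta\le1$, on $J_t$ we have
\begin{equation}\label{eq:lowerorder}
\|\mathbf g-\mathbf z^{(n)}\|=\Big\|\sum_{j<n}A_j\mathbf z^{(j)}\Big\|\le C\Delta\Phi\,\rho^{-q-n}.
\end{equation}
Apply Eq.~\eqref{eq:somepoint} with $j=n$ to both halves of $J_t$. By Eq.~\eqref{eq:lowerorder}, there is a point on each side of $t$ where $|g_i|\le C(\eta+\Delta\Phi)\rho^{-q-n}$. Monotonicity gives the same bound at $t$. Using Eq.~\eqref{eq:lowerorder} once more, we obtain the case $j=n$ of
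\begin{equation}\label{eq:allpoints}
\|\mathbf z^{(j)}(t)\|\le C(\eta+\Delta\Phi)\,\rho(t)^{-q-j}\qquad\text{for all interior }t.
\end{equation}
If Eq.~\eqref{eq:allpoints} holds for $j+1$, it follows for $j$ by integrating $z_i^{(j+1)}$ from the point $\xi\in J_t$ given by Eq.~\eqref{eq:somepoint} to $t$.

Hence $\Phi\le C_1(\eta+\Delta\Phi)$ for some $C_1\ge1$. Choosing $\Delta=1/(2C_1)$ gives $\Phi\le2C_1\eta$. Since $\rho(c)=\Delta/2$, this bounds $\mathbf z(c),\dots,\mathbf z^{(n)}(c)$, and therefore also $\mathbf g(c)=\cL\mathbf z(c)$, by $C\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spline}]
The error produced on $[a,b]$ is
\[
E(a,b):=U(b)-Y_a(b)=\int_a^be^{-(b-\tau)\cA}B\,R\bu(\tau)\,\mathrm d\tau .
\]
Since $e^{-t\cA}$ is bounded, for any $a_0\le\dots\le a_m$ we have
\begin{equation}\label{eq:trivial}
\|E(a,b)\|\le C\eps(b-a),\qquad \|E(a_0,a_m)\|\le C\sum_{j=1}^m\|E(a_{j-1},a_j)\|,
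\end{equation}
with $C$ independent of $m$. It therefore suffices to prove $\|E(\alpha,\beta)\|\le C\eps S^{q/(q+1)}$ whenever the components of $\mathbf g$ are monotone on $[\alpha,\beta]$.

Let $s=\lceil S^{1/(q+1)}\rceil$. Cut $[\alpha,\beta]$ into windows of length $\Delta$ and a shorter remainder. Call a window \emph{sparse} if its interior contains fewer than $s$ knots. At most $S/s$ windows are not sparse. If there is no sparse window, Eq.~\eqref{eq:trivial} finishes the proof. Otherwise, let $a$ and $b$ be the midpoints of the first and last sparse windows. Then
\begin{equation}\label{eq:ends}
\|E(\alpha,a)\|+\|E(b,\beta)\|\le C\eps\,(S/s+2).
\end{equation}

It remains to bound $E(a,b)=(Y_b-Y_a)(b)$. The difference $Y_b-Y_a$ solves the homogeneous system, so
\begin{equation}\label{eq:middle}
E(a,b)=(-\cA)^{-(k+1)}\Big(Y_b^{(k+1)}(b)-Y_a^{(k+1)}(b)\Big).
\end{equation}
The first term in parentheses has norm at most $C\eps s^q$ by Lemma \ref{lem:window}. For the second, note that $Z=Y_a^{(k+1)}$ solves $Z'+\cA Z=B\mathbf g$. Apply Eq.~\eqref{eq:parts} to this system on $[a,b]$, then monotonicity, and then Lemma \ref{lem:window} at $a$ and $b$:
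\[
\|Z(b)\|\le C\Big(\|Z(a)\|+\sup_{[a,b]}\|\mathbf g\|+\Var_{[a,b]}\mathbf g\Big)\le C\big(\|Z(a)\|+\|\mathbf g(a)\|+\|\mathbf g(b)\|\big)\le C\eps s^q .
\]
Eqs.~\eqref{eq:trivial}--\eqref{eq:middle} now give $\|E(\alpha,\beta)\|\le C\eps(S/s+2+s^q)\le C\eps S^{q/(q+1)}$.
\end{proof}

\subsection{Tanh Networks}

We now turn to the activation used in \cite{liu2022}. Let $W\ge1$ bound the absolute values of the entries of $W_1,\dots,W_{L+1}$ and $\mathbf b_{L+1}$. The hidden biases are arbitrary, and either choice of $\chi$ is allowed.

\begin{proposition}\label{prop:tanh}
Let $\cL$ be admissible and $\bff$ non-oscillatory. Every tanh network solution of depth $L$ and width $N$ satisfies
\[
\|\bu-\bu^*\|\le C\eps\,N^L\Lambda^{2L}\quad\text{on }I,\qquad \Lambda=\log\frac{3NW}{\min(\eps,1)},
\]
where $C$ depends only on $\cL$, $\bff$ and $L$.
\end{proposition}

We use the following lemma, which is proved in Appendix \ref{app:rational}.

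\begin{lemma}\label{lem:rational}
Let $g$ be a component of $\cL\bu$, let $0<\delta\le1$, and put $\Lambda_\delta=\log(3NW/\delta)$. Then $[0,\infty)$ can be cut into at most $CN\Lambda_\delta$ intervals, on each of which $g$ is within $\delta$ of a real rational function of degree at most $CN^{L-1}\Lambda_\delta^{2L-1}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:tanh}]
Let $g-f$ be a component of $R\bu$. Let $g_j$ be the piecewise rational function from Lemma \ref{lem:rational} with $\delta=2^{-j}\min(\eps,1)$. On $I$,
\[
g-f=(g_0-f)+\sum_{j\ge0}(g_{j+1}-g_j).
\]
A rational function of degree $D\ge1$ has fewer than $2D$ critical points. On the common refinement of the two partitions, $g_{j+1}-g_j$ therefore has at most $CN^L(\Lambda+j)^{2L}$ intervals of monotonicity. Its absolute value is at most $2^{1-j}\eps$. Counting jumps as well,
\[
\Var_I(g_{j+1}-g_j)\le C\eps\,2^{-j}N^L(\Lambda+j)^{2L}.
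\]

Now consider a piece on which $g_0$ has degree at most $D$. After clearing denominators, $(g_0-f)'$ has the form $\sum_\nu p_\nu(t)e^{\alpha_\nu t}$, with real polynomials $p_\nu$ and $\sum_\nu(1+\deg p_\nu)\le CD$. Such a function vanishes identically or has fewer than $\sum_\nu(1+\deg p_\nu)$ real zeros \cite[Part V, No.~75]{polya}. Since $|g_0-f|\le2\eps$ on $I$, we get $\Var_I(g_0-f)\le C\eps N^L\Lambda^{2L}$.

Summing gives $\Var_IR\bu\le C\eps N^L\Lambda^{2L}$, and Eq.~\eqref{eq:parts} completes the proof.
\end{proof}

\section{Manufactured Networks Attaining the Bounds}\label{sec:examples}

Sharpness concerns the worst network of a given size, so we establish it by explicit constructions. No numerical experiments are involved. For an interval $J$, write $\|g\|_{n,J}=\max_{j\le n}\operatorname{ess\,sup}_J\|g^{(j)}\|$.

\begin{proposition}\label{prop:lower}
Let $\cL$ be undamped and $\bff=\mathbf 0$. Fix $L\ge1$ and $k\ge n$, and put $q=k-n+1$. Consider
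\begin{enumerate}
\item[a)] $\mathrm{ReLU}^k$ networks of depth $1$, with $K_N=N^{q/(q+1)}$;
\item[b)] ReLU networks of depth $L$ when $n=1$, with $K_N=N^{L/2}$;
\item[c)] tanh networks of depth $L$ with $W\le N^C$ and either choice of $\chi$, with $K_N=N^L$.
\end{enumerate}
In each case and for all large $N$, there are $T>0$ and a network solution of width at most $N$ whose residual on $[0,T]$ is at most $C/K_N$ and whose error at $T$ is at least $1$.
\end{proposition}

In case c) we have $\Lambda=O(\log N)$, so Proposition \ref{prop:tanh} is sharp up to a factor $O(\log^{2L}N)$. The proof occupies the next two subsections.

\subsection{Reduction to a Cosine}

Choose $\omega>0$ and a solution $\mathbf v(t)=\mathbf a\cos\omega t+\mathbf b\sin\omega t$ of $\cL\mathbf v=\mathbf 0$ with $\|\mathbf a\|=1$. For a large even integer $K$, let $T=\pi K/\omega$ and form the beat
\[
\mathbf w(t)=\mathbf v\big((1+1/K)t\big)-\mathbf v(t).
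\]
Direct differentiation shows that
\begin{equation}\label{eq:beat}
\|\cL\mathbf w\|\le C/K,\qquad \mathbf w(T)=-2\mathbf a,\qquad \|\mathbf w^{(j)}(t)\|\le C(1+t)/K\quad(0\le j\le n).
\end{equation}

Suppose a scalar network $g$ satisfies
\begin{equation}\label{eq:cosine}
\|g-\cos\|_{n,[0,10K]}\le C/K .
\end{equation}
Since $\sin x=\cos(x+3\pi/2)$, four parallel copies of $g$ with affine changes of the input form a network with $\|\NN-\mathbf w\|_{n,I}\le C/K$. Put $\bu=\chi\NN$. The function $1-\chi$ and its derivatives are $O(1/(1+t))$, so Eq.~\eqref{eq:beat} gives $\|\bu-\mathbf w\|_{n,I}\le C/K$.

The residual of $\bu$ is therefore at most $C/K$. Its initial data are $O(1/K)$, and hence so is $\bu^*$. For large $K$ the error at $T$ is at least $2-C/K\ge1$.

A single sine neuron satisfies Eq.~\eqref{eq:cosine} for every $K$. Thus a sine network of width four can have error of order $\eps T$ for arbitrarily large $T$, which is the most that Eq.~\eqref{eq:trivial} allows. In particular, definability cannot be dropped from Proposition \ref{prop:tame}.

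\subsection{Cosines of Maximal Length}

It remains to achieve Eq.~\eqref{eq:cosine} with width $O(N)$ and $K$ of order $K_N$. A constant factor in the width only changes the constants.

\textbf{Case a)}\quad On a uniform mesh of size $h$, there is a $C^{k-1}$ spline of degree $k$ whose $j$-th derivative differs from that of $\cos$ by $O(h^{k+1-j})$ for $0\le j\le k$ \cite{deboor}. Taking $h=K^{-1/q}$ gives Eq.~\eqref{eq:cosine} with $O(K^{(q+1)/q})$ knots. This spline is a shallow $\mathrm{ReLU}^k$ network, with one neuron per knot and $k+1$ more for the polynomial part.

\textbf{Case b)}\quad We need about $K$ periods with $K$ pieces each, so no layer can be spent on auxiliary operations. The next lemma, proved in Appendix \ref{app:relu}, gains a full factor $N$ in every layer. It uses tabulated Taylor coefficients, as in \cite{yarotsky,lu}.

\begin{lemma}\label{lem:relu}
Let $F$ be smooth on a compact interval $J$ with $|J|\le7\sqrt N$. There is a ReLU network $g$ of depth $L$ and width at most $CN$ with $\|g-F\|_{1,J}\le C|J|N^{-L}$. Here $C$ depends only on $L$ and on a bound for $\|F\|_{2L+3,J}$.
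\end{lemma}

Let $L_0=\lfloor L/2\rfloor$ and $M=\lceil N^{L/2-L_0}\rceil$. The sawtooth $x\mapsto\dist(Nx,2\mathbb Z)$ on $[0,1]$ needs one layer of width $N$, and its $L_0$-fold iterate is $\dist(N^{L_0}x,2\mathbb Z)$. After rescaling, $L_0$ layers therefore compute
\[
\psi(t)=\dist(t,2\pi M\mathbb Z)\qquad\text{on }[0,\pi MN^{L_0}].
\]
This map is $1$-Lipschitz, takes values in $[0,\pi M]$, and satisfies $\cos t=\cos\psi(t)$. Compose it with the network of depth $L-L_0$ that Lemma \ref{lem:relu} provides for $\cos$ on $[0,\pi M]$. The error is at most $CMN^{L_0-L}\le CN^{-L/2}$ on an interval of length at least $\pi N^{L/2}$. This gives Eq.~\eqref{eq:cosine} for $K\le N^{L/2}/4$.

\textbf{Case c)}\quad Here a bounded number of neurons per period is enough. The following lemma, proved in Appendix \ref{app:tanh}, gives Eq.~\eqref{eq:cosine} for $K\le M^L/10$ and completes the proof of Proposition \ref{prop:lower}.

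\begin{lemma}\label{lem:tanh}
Fix $n$ and $L$. For every large multiple $M$ of $4$, there is a tanh network $g$ of depth $L$ and width at most $CM$, with all parameters bounded by $M^C$, such that $\|g-\cos\|_{n,[0,M^L]}\le M^{-L}$.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

Under non-oscillatory forcing, a network of fixed definable architecture can draw only a bounded amount of error from resonance. The worst ratio of error to residual first grows in proportion to time and then saturates at a level set by the architecture. The activation affects that level: at depth $L$ it is $N^{L/2}$ for ReLU and, up to logarithms, $N^L$ for tanh.

The new bounds improve on $O(\eps t)$ once the number of periods in the domain exceeds this level. That happens on long horizons and for the fast modes of a stiff system. On a short interval such as the $[0,3]$ used in \cite{liu2022}, the earlier bounds remain the ones to use. Only Proposition \ref{prop:relu} has an explicit constant, although Eq.~\eqref{eq:parts} can be evaluated directly for a given network.

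\section{Future Work}\label{sec:future}

Proposition \ref{prop:tame} gives a finite constant for tanh networks with unrestricted weights. We have not shown that it has order $N^L$, which would remove the logarithms from Proposition \ref{prop:tanh}. For deep $\mathrm{ReLU}^k$ networks with $k\ge2$, Proposition \ref{prop:spline} applies with degree $k^L$, but we have no matching example. Since Proposition \ref{prop:relu} does not depend on the dimension, wave and Schr\"odinger equations are a natural next case.

\begin{thebibliography}{99}
\bibitem{liu2022} S. Liu, X. Huang, P. Protopapas. Evaluating error bound for physics-informed neural networks on linear dynamical systems. arXiv:2207.01114, 2022.
\bibitem{lagaris} I. E. Lagaris, A. Likas, D. I. Fotiadis. Artificial neural networks for solving ordinary and partial differential equations. \emph{IEEE Trans. Neural Netw.} 9, 1998.
\bibitem{raissi} M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. \emph{J. Comput. Phys.} 378, 2019.
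\bibitem{liu2023} S. Liu, X. Huang, P. Protopapas. Residual-based error bound for physics-informed neural networks. arXiv:2306.03786, 2023.
\bibitem{hillebrecht} B. Hillebrecht, B. Unger. Certified machine learning: a posteriori error estimation for physics-informed neural networks. arXiv:2203.17055, 2022.
\bibitem{huseynov} I. Huseynov, A. Ahmadova, A. Bashirov. Reliable error estimation for PINNs: lower and upper a posteriori bounds. arXiv:2606.12050, 2026.
\bibitem{miura} T. Miura, S. Miyajima, S.-E. Takahasi. Hyers--Ulam stability of linear differential operator with constant coefficients. \emph{Math. Nachr.} 258, 2003.
\bibitem{baias} A.-R. Baias, D. Popa. On the best Ulam constant of the linear differential operator with constant coefficients. arXiv:2109.06833, 2021.
\bibitem{boutarfass} J. Boutarfass, I. EL-Fassi, L. Oukhtite. The best Ulam constant of the $n$-th order linear differential operator with constant coefficients. arXiv:2610.21122, 2026.
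\bibitem{leveque} R. J. LeVeque, L. N. Trefethen. On the resolvent condition in the Kreiss matrix theorem. \emph{BIT} 24, 1984.
\bibitem{spijker} M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. \emph{BIT} 31, 1991.
\bibitem{macintyre} A. Macintyre, E. D. Sontag. Finiteness results for sigmoidal ``neural'' networks. \emph{STOC}, 1993.
\bibitem{basu} S. Basu, S. Guo, R. Zhang, P. Zorin-Kranich. A stationary set method for estimating oscillatory integrals. arXiv preprint, 2021.
\bibitem{telgarsky16} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{telgarsky17} M. Telgarsky. Neural networks and rational functions. \emph{ICML}, 2017.
\bibitem{dolzhenko} E. P. Dolzhenko. The rate of approximation by rational fractions and the properties of functions. \emph{Mat. Sb.} 56, 1962.
\bibitem{vandendries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
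\bibitem{wilkie} A. J. Wilkie. A theorem of the complement and some new o-minimal structures. \emph{Selecta Math.} 5, 1999.
\bibitem{polya} G. P\'olya, G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem{deboor} C. de Boor, G. J. Fix. Spline approximation by quasiinterpolants. \emph{J. Approx. Theory} 8, 1973.
\bibitem{yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.} 94, 2017.
\bibitem{lu} J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{lin} L. Lin, J. Lu, R. Car, W. E. Multipole representation of the Fermi operator with application to the electronic structure analysis of metallic systems. \emph{Phys. Rev. B} 79, 2009.
\bibitem{mazya} V. Maz'ya, G. Schmidt. \emph{Approximate Approximations}. American Mathematical Society, 2007.
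\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:rational}}\label{app:rational}

The hidden outputs satisfy $(x_i^\ell)'=\big(1-(x_i^\ell)^2\big)\big(W_\ell(\mathbf x^{\ell-1})'\big)_i$, with $(\mathbf x^0)'=1$. Differentiating $n$ times shows that $g$ is a polynomial in $t$ of degree less than $n$, plus a polynomial $Q$ in the bounded quantities $x_i^\ell$ and $\chi,\dots,\chi^{(n)}$. The degree of $Q$ is at most $C$, and the absolute values of its coefficients sum to at most $(3NW)^C$.

Let $m=\lceil C_0\Lambda_\delta\rceil$ with $C_0$ large. Then $(3NW)^Le^{-m}\le1$, and changing every variable of $Q$ by at most this amount changes $g$ by at most $\delta$. We approximate the variables layer by layer.

\textbf{First layer.}\quad Cut $[0,\infty)$ at the times when a nonconstant argument of a first-layer neuron equals an integer in $[-m,m]$. Also cut at the integers up to $Cm$, beyond which $\chi,\dots,\chi^{(n)}$ are within $e^{-m}$ of constants. This gives $O(Nm)$ intervals.

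On each interval, a given argument either stays outside $(-m,m)$ or stays in an interval of length $1$. In the first case the neuron is within $e^{-m}$ of $\pm1$. In the second case a Taylor polynomial of degree $O(m)$ has the same accuracy, because tanh is analytic and bounded for $|\operatorname{Im}x|\le1$. The same argument applies to the $\chi^{(j)}$, which are bounded for $\operatorname{Re}t\ge-1$ and $|\operatorname{Im}t|\le1$.

\textbf{Later layers.}\quad For each bias $b$ we need a rational function of degree $O(m^2)$ that is within $e^{-m}$ of $\tanh(y+b)$ for $|y|\le2NW$. If $|b|\ge2NW+m$, a constant suffices. Otherwise it is enough to approximate $\tanh x$ for $|x|\le X:=4NW+m$. We group the poles dyadically, as in \cite{lin}, starting from
\[
\tanh x=\sum_{p\in\{\pi/2,\,3\pi/2,\dots\}}\frac{2x}{x^2+p^2}.
\]
For $2^j\le p<2^{j+1}$, put $c_j=\frac52\,4^j$ and $\vartheta=(c_j-p^2)/(x^2+c_j)$, so that $|\vartheta|\le3/5$. Replace
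\[
\frac1{x^2+p^2}=\frac1{(x^2+c_j)(1-\vartheta)}\qquad\text{by}\qquad\frac{1+\vartheta+\dots+\vartheta^{4m-1}}{x^2+c_j}.
\]
The relative error in each term is at most $(3/5)^{4m}\le e^{-m}/2$. All terms have the same sign and $|\tanh x|\le1$, so the total error is at most $e^{-m}/2$. Omitting the terms with $p\ge2^{j_0}$ costs at most $CX2^{-j_0}$, which is below $e^{-m}/2$ for some $j_0=O(m)$. The result has denominator $\prod_{j<j_0}(x^2+c_j)^{4m}$ and degree $O(m^2)$.

\textbf{Composition.}\quad Substitute these approximations in turn. The largest error $e_\ell$ in layer $\ell$ satisfies $e_\ell\le e^{-m}+NWe_{\ell-1}$, and hence $e_\ell\le(3NW)^\ell e^{-m}\le1$. By induction the approximate outputs are bounded by $2$, so the condition $|y|\le2NW$ holds at every step.

On each time interval, write all variables obtained so far over a common denominator. After the first layer, all degrees are $O(m)$. Each later layer multiplies the bound on the degrees by $O(Nm^2)$. Substitution into $Q$ gives degree $O(N^{L-1}m^{2L-1})$. \qed

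\section{Proof of Lemma \ref{lem:relu}}\label{app:relu}

We use induction on $L$. Let $x_0<\dots<x_N$ be the uniform mesh of $J$, with size $h=|J|/N\le7N^{-1/2}$, and let $\Pi$ denote piecewise linear interpolation. Every continuous piecewise linear function on this mesh is an affine combination of the same $N$ neurons $\max(x-x_\nu,0)$, $0\le\nu<N$. For $L=1$, take $g=\Pi F$.

Let $L\ge2$. On the cell $[x_\nu,x_{\nu+1}]$, put $z=(x-x_\nu)/h$ and let $F_\nu$ be the Taylor polynomial of $F$ at $x_\nu$ of degree $2L+2$. Then
\[
F_\nu-\Pi F_\nu=\sum_{j=2}^{2L+2}\frac{F^{(j)}(x_\nu)h^j}{j!}\,(z^j-z)=h^2\sum_{l=0}^{2L}c_{\nu l}\,(1-z)z^{l+1},\qquad|c_{\nu l}|\le C .
\]
The remainder $(F-F_\nu)-\Pi(F-F_\nu)$ vanishes at both ends of the cell. These remainders join into a continuous function $F_{\mathrm{rem}}$ with $\|F_{\mathrm{rem}}\|_{1,J}\le Ch^{2L+2}\le ChN^{-L}$.

For $i\in\mathbb Z/3\mathbb Z$, define continuous piecewise linear functions $\zeta_i$ and $\beta_{il}$ by their values at the nodes. The function $\zeta_i$ equals $1$ at $x_\nu$ if $\nu\equiv i$, and $0$ at the other nodes. The function $\beta_{il}$ equals $c_{\nu l}$ at both ends of each cell with $\nu\equiv i$, and $0$ at the other nodes. On a cell with $\nu\equiv i$, we have $\zeta_i=1-z$, $\zeta_{i+1}=z$ and $\zeta_{i+2}=0$. Therefore, on all of $J$,
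\[
F=\Pi F+h^2\,\Psi(\mathbf y(x))+F_{\mathrm{rem}},\qquad \Psi(\mathbf y)=\sum_{i}\sum_{l=0}^{2L}\beta_{il}\,\zeta_i\,\zeta_{i+1}^{\,l+1},
\]
where $\mathbf y$ lists the $\zeta_i$ and $\beta_{il}$. The polynomial $\Psi$ depends only on $L$. The vector $\mathbf y(x)$ is computed by the first layer and satisfies $\|\mathbf y\|\le C$ and $\|\mathbf y'\|\le C/h$.

By polarization, every polynomial is a linear combination of powers of linear forms. We can thus write $\Psi(\mathbf y)=\sum_\alpha p_\alpha(\mathbf a_\alpha\cdot\mathbf y)$, with a bounded number of univariate polynomials $p_\alpha$ independent of $N$, scaled so that $|\mathbf a_\alpha\cdot\mathbf y(x)|\le1$. By induction there are networks $g_\alpha$ of depth $L-1$ and width $O(N)$ with $\|g_\alpha-p_\alpha\|_{1,[-1,1]}\le CN^{1-L}$. Set
\[
g=\Pi F+h^2\sum_\alpha g_\alpha\big(\mathbf a_\alpha\cdot\mathbf y(x)\big),
\]
carrying $\Pi F$ through the later layers with two neurons each. This network has depth $L$ and width $O(N)$. Lipschitz constants multiply under composition, so
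\[
\|g-F\|_{1,J}\le Ch^2(1+h^{-1})N^{1-L}+ChN^{-L}\le C|J|N^{-L}.
\]
This completes the induction. \qed

\section{Proof of Lemma \ref{lem:tanh}}\label{app:tanh}

\textbf{Multiplying an angle.}\quad Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(s)+\phi(1-s)=1$ and $\phi(s)=0$ for $s\ge3/4$. Let $F(x)=\phi(x^2)\cos(M\arccos x)$, extended by zero outside $[-1,1]$. Since $4$ divides $M$,
\[
F(\cos\theta)+F(\sin\theta)=\cos M\theta .
\]
Replacing $\theta$ by $\theta-\pi/(2M)$ gives $\sin M\theta$. Hence there is a map $H:\mathbb R^2\to\mathbb R^2$, built from four copies of $F$ applied to unit linear forms, with $H(\cos\theta,\sin\theta)=(\cos M\theta,\sin M\theta)$.

Put $x=t/M^L\in[0,1]$. Starting from $(\cos Mx,\sin Mx)$ and applying $H$ a total of $L-1$ times produces $(\cos t,\sin t)$.

\textbf{Reduction to one layer.}\quad We claim that, for every fixed $B_0$, each of $\cos Mx$, $\sin Mx$ and $F$ is within $O(M^{-B_0})$ of a shallow tanh network in the norm $\|\cdot\|_{n,[-2,2]}$. The network has $O(M)$ neurons and parameters polynomial in $M$.

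The claim implies the lemma. The derivatives of these three functions up to order $n+1$ are $O(M^{n+1})$. By the chain rule, composition therefore amplifies the errors by at most a power of $M$ that depends only on $n$ and $L$. For $B_0$ large, all arguments stay in $[-2,2]$ and the final error is at most $M^{-L}$.

\textbf{Pure frequencies.}\quad We use quasi-interpolation with wide kernels, in the manner of \cite{mazya}. Let $\varphi=\frac12\tanh'$. Its Fourier transform satisfies
\[
\hat\varphi(\xi)=\frac{\pi\xi/2}{\sinh(\pi\xi/2)},\qquad e^{-\pi|\xi|/2}\le\hat\varphi(\xi)\le Ce^{-|\xi|}.
\]
Put $\Omega=4M$, $h=\pi/(2\Omega)$ and $w=\Omega/(B_1\log\Omega)$, with $B_1$ a large constant. For $|\xi|\le\Omega$, Poisson summation gives
\[
\frac{h}{\hat\varphi(\xi/w)}\sum_{j\in\mathbb Z}e^{i\xi jh}\,w\,\varphi\big(w(x-jh)\big)=e^{i\xi x}+\sum_{m\ne0}\frac{\hat\varphi\big((\xi+4\Omega m)/w\big)}{\hat\varphi(\xi/w)}\,e^{i(\xi+4\Omega m)x}.
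\]
We have $\hat\varphi(\xi/w)\ge\Omega^{-\pi B_1/2}$ and $3|m|\Omega\le|\xi+4\Omega m|\le5|m|\Omega$. The $m$-th ratio on the right is thus at most $C\Omega^{-|m|B_1}$. The last sum and its first $n$ derivatives are $O(\Omega^{n-B_1})$.

On $[-2,2]$, the terms with $|jh|>3$ on the left and their first $n$ derivatives contribute at most $\Omega^Ce^{-2w}$, which decays faster than any power of $\Omega$. Hence $e^{i\xi x}$ is within $O(\Omega^{n-B_1})$ of a combination of the derivatives of the $O(M)$ neurons $\tanh(w(x-jh))$, $|jh|\le3$. These neurons do not depend on $\xi$, and the coefficients are polynomial in $M$. Applying this to the derivatives of $\cos Mx$ and $\sin Mx$ and integrating from $0$ proves the claim for those two functions.

\textbf{The function $F$.}\quad On the support of $F$ we have $|x|\le\sqrt3/2$, and so $|\arccos'x|\le2$. For $|\xi|\ge\Omega$, the phases $x\pm(M/\xi)\arccos x$ have derivative at least $1/2$ there, and their higher derivatives are bounded uniformly in $M$ and $\xi$. Repeated integration by parts gives $|\hat F(\xi)|\le C_j|\xi|^{-j}$ for $|\xi|\ge\Omega$ and every $j$. Also $|\hat F|\le2$ everywhere. In
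\[
F'(x)=\frac1{2\pi}\int i\xi\,\hat F(\xi)\,e^{i\xi x}\,\mathrm d\xi,
\]
we may therefore discard $|\xi|>\Omega$ and replace the remaining exponentials as above, with total error $O(\Omega^{n+2-B_1})$. Taking real parts, integrating from $0$, and choosing $B_1\ge B_0+n+2$ proves the claim. \qed

\end{document}
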